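# On bootstrapping cube root estimators: a short proof through expected maxima

Claude

*Autonomous unpublished manuscript*

*Sur le bootstrap des estimateurs à vitesse racine cubique : une preuve courte par l'espérance du maximum*

**Abstract**

The author gives a short proof of the theorem of Léger and MacGibbon on the bootstrap for cube root estimators. Suppose that the true and the resampling distributions satisfy conditions of the Kim–Pollard type, with the same positive definite curvature matrix and the same covariance kernel with nondegenerate increments. Then the estimator and its bootstrap version have the same limit law. The approximation is uniform when the limit distribution function is continuous. This continuity, which the original proof takes for granted, is shown to be automatic in dimension one, and an example shows that it cannot be omitted in dimension two. The proof reduces the theorem to the convergence of expected maxima. It uses no rate of convergence theorem, no functional central limit theorem and no argmax theorem.

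*Key words and phrases:* Bootstrap; cube root asymptotics; expected maximum; M-estimator; triangular array.

*MSC 2020:* Primary 62G09, 62G20.

**Résumé**

L'auteur donne une preuve courte du théorème de Léger et MacGibbon sur le bootstrap des estimateurs à vitesse racine cubique. Sous des conditions de type Kim–Pollard communes à la vraie loi et à la loi de rééchantillonnage, avec une courbure définie positive et des accroissements non dégénérés, l'estimateur et sa version bootstrap ont la même loi limite. L'approximation est uniforme si la fonction de répartition limite est continue. Cette hypothèse est automatique en dimension un, mais ne peut être omise en dimension deux.

## 1. INTRODUCTION

Many estimators maximize a criterion which is rough in the sample but smooth in expectation. Chernoff's (1964) estimator of the mode is the standard example. Kim and Pollard (1990) gave conditions under which such an estimator converges at the rate $n^{-1/3}$ to the maximizer of a Gaussian process with quadratic drift. Since this law is difficult to use, one would like to bootstrap it. The main theorem of Léger and MacGibbon (2005, Theorem 1) says that the bootstrap is consistent when the resampling distributions satisfy a triangular array form of those conditions.

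Their proof follows Kim and Pollard step by step. It establishes the rate of the estimator, proves weak convergence of the rescaled criterion in a space of locally bounded functions, and applies a continuous mapping theorem for the argmax. The shortest route previously known to us has the same three stages, supplied by Theorems 3.2.5, 2.11.22 and 3.2.2 of van der Vaart and Wellner (1996). Related results were obtained by Patra, Seijo and Sen (2018) for the maximum score estimator, and by Cattaneo, Jansson and Nagasawa (2020), who adapt the Kim–Pollard argument to a bootstrap with a reshaped criterion.

In this paper, we replace the three stages by one inequality. If $T_n$ maximizes the rescaled criterion $Z_n$, then for every test function $\varphi$ and every $\epsilon>0$,

$$\epsilon\,\varphi(T_n)\le \sup(Z_n+\epsilon\varphi)-\sup Z_n. \tag{1}$$

In the limit problem, (1) becomes an equality to first order in $\epsilon$. It is therefore enough to show that the *numbers* $E\sup(Z_n+\epsilon\varphi)$ converge. One oscillation bound reduces each supremum to a maximum over a finite set, where the ordinary central limit theorem applies. Tightness of $T_n$ never has to be proved separately, and no random function has to converge in law.

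The ingredients have earlier sources. Differentiating a maximum with respect to a perturbation goes back to Danskin (1966). Passing such a derivative through a limit by convexity is familiar in statistical mechanics (Griffiths, 1964). The closest work is that of Pimentel (2014) and López and Pimentel (2016), who study the maximizer of a single process through the derivative of its expected maximum. The truncation and the dyadic shells in our Lemma 1 come from Lemmas 4.6 and 4.1 of Kim and Pollard (1990). Uniqueness of the Gaussian maximizer is due to Lifshits (1982) and Kim and Pollard (1990, Lemma 2.6); we reprove it by their device of conditioning. Our contribution is to use (1) to remove the rest of the usual argument.

In Section 2, we state the theorem, including the hypotheses which the original proof uses but the printed statement omits. Section 3 shows that the printed statement is false without such additions, and that one of them, continuity of the limit distribution function, is automatic for a scalar parameter. Section 4 treats Chernoff's estimator and Section 5 concludes. The proof of the main theorem is in the Appendix.

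## 2. THE BOOTSTRAP LIMIT THEOREM

Let $\{g(\cdot,\theta):\theta\in\Theta\}$, $\Theta\subset\mathbb R^d$, be a class of functions, and write $Pf$ for $\int f\,dP$. The parameter $\theta_0(P)$ maximizes $Pg(\cdot,\theta)$. It is estimated by $\theta_n(\hat P_n)$, where $\hat P_n$ is the empirical distribution of $n$ independent observations from $P$. Let $K_n(x,P)$ be the distribution function of $n^{1/3}\{\theta_n(\hat P_n)-\theta_0(P)\}$. Given an estimate $\tilde P_n$ of $P$, the bootstrap approximates $K_n(x,P)$ by $K_n(x,\tilde P_n)$. As usual, estimators and suprema are assumed measurable.

Consider a nonrandom sequence $\{P_n\}$, and let $\hat Q_n$ be the empirical distribution of a sample of size $n$ from $P_n$. Put $\theta_0=\theta_0(P)$, $\theta_{0n}=\theta_0(P_n)$ and

$$f_{n,t}=g(\cdot,\theta_{0n}+tn^{-1/3})-g(\cdot,\theta_{0n}).$$

Let $\mathcal F_{R,n}$ be the class of differences $g(\cdot,\theta)-g(\cdot,\theta')$ with $\theta$ and $\theta'$ within $R$ of $\theta_{0n}$, and let $F_{R,n}$ be an envelope for it. Following Pollard (1989), these classes are *uniformly manageable* if a single nonincreasing function $D$ on $(0,1]$ has two properties:

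- the function $\psi=\{\log(1+D)\}^{1/2}$ is integrable;
- for every finitely supported distribution $Q$ and every $x\in(0,1]$, each class is covered by at most $D(x)$ balls of $L^2(Q)$ of radius $x(QF_{R,n}^2)^{1/2}$.

**Condition 1.** *The sequence $\{P_n\}$ satisfies Condition 1, with matrix $V$ and kernel $H$, if for some $\rho>0$ and $C_0<\infty$ and all large $n$:*

*(i) $\hat Q_ng(\cdot,\theta_n(\hat Q_n))\ge\sup_\Theta\hat Q_ng(\cdot,\theta)-o_{P_n}(n^{-2/3})$;*

*(ii) $\theta_n(\hat Q_n)\to\theta_0$ in $P_n$-probability;*

*(iii) $\theta_0$ is interior to $\Theta$, and $\theta_{0n}\to\theta_0$;*

*(iv) $P_ng(\cdot,\theta)$ is twice differentiable within $2\rho$ of $\theta_0$, with Hessian $-V_n(\theta)$, and $V_n(\theta)\to V$ as $n\to\infty$ and $\theta\to\theta_0$ jointly;*

*(v) $n^{1/3}\operatorname{cov}_{P_n}(f_{n,s},f_{n,t})\to H(s,t)$ for all $s,t\in\mathbb R^d$;*

*(vi) for $n^{-1/3}\le R\le\rho$, the classes $\mathcal F_{R,n}$ are uniformly manageable and $P_nF_{R,n}^2\le C_0R$; moreover, for each $r\ge1$ and $F=F_{rn^{-1/3},n}$,*
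$$\tau_r(L)=\limsup_n\, n^{1/3}P_nF^2I\{F>L\}\to0\quad\text{as }L\to\infty;$$

*(vii) $P_n|g(\cdot,\theta)-g(\cdot,\theta')|\le C_0|\theta-\theta'|$ for $\theta,\theta'$ within $2\rho$ of $\theta_0$.*

This follows from Condition 1 of Léger and MacGibbon together with $\theta_{0n}\to\theta_0$, which they assume in the proof of their Lemma 4. Their bound on third derivatives gives the joint convergence in (iv). Their normalization $g(\cdot,\theta_0)\equiv0$ gives $H(s,0)=0$, so their covariance condition yields (v) by bilinearity. Finally, passing from their classes to differences doubles the envelope and squares $D$, which gives (vi).

**Condition 2.** *The matrix $V$ is positive definite, and $H(s,s)-2H(s,t)+H(t,t)>0$ whenever $s\ne t$.*

Under Conditions 1 and 2, there is a continuous centred Gaussian process $W$ with covariance $H$, and

$$Z(t)=W(t)-\tfrac12t'Vt$$

has an almost surely unique maximizer $T$ (Lemma 2). Let $K_\infty$ be the distribution function of $T$.

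**THEOREM 1.** *Suppose that the constant sequence $P_n\equiv P$ satisfies Condition 1, that $\{\tilde P_n\}$ satisfies it with probability 1 with the same $V$ and $H$, and that Condition 2 holds. Then $K_n(\cdot,P)$ and, with probability 1, $K_n(\cdot,\tilde P_n)$ converge weakly to $K_\infty$. If $K_\infty$ is continuous, as it always is when $d=1$, then*

$$\sup_x|K_n(x,P)-K_n(x,\tilde P_n)|\to0\qquad\text{with probability 1.} \tag{2}$$

The printed statement of Léger and MacGibbon asserts (2) under their Condition 1 alone. Their proof, however, applies that condition to $P_n\equiv P$, and it invokes their Theorem 5, which assumes our Condition 2. It also uses the continuity of $K_\infty$, citing Groeneboom (1989), who treats Brownian motion minus a parabola. Theorem 1 therefore assumes nothing that the original argument does not.

## 3. CONTINUITY OF THE LIMIT DISTRIBUTION

Nondegeneracy cannot be omitted. Take $g(x,\theta)=\theta x-\theta^2/2$, $P=N(0,1)$ and $\tilde P_n=N(0,4)$, with the sample mean as estimator. The printed condition holds with $H\equiv0$, and the distance in (2) is a positive constant. The next example shows that continuity cannot be omitted either.

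**Example.** Let $\Theta$ be the closed unit disc in $\mathbb R^2$ and let $X=(U,\xi,Y)$. Here $U$ is uniform on $(0,1)$, $\xi$ is an independent pair of independent fair signs, and $Y$ equals $0$ under $P$ and $1/n$ under $\tilde P_n$. Put $a(\theta)=\theta/\|\theta\|_1$, $a(0)=0$, and

$$g(X,\theta)=I\{U\le|\theta|\}\,\xi'a(\theta)-|\theta|^2/2 .$$

Under both laws, the mean of $g$ is $-|\theta|^2/2$ and $H(s,t)=\min(|s|,|t|)\,a(s)'a(t)$. For $|s|\le|t|$, the increment variance is $|s||a(t)-a(s)|^2+(|t|-|s|)|a(t)|^2$, so Condition 2 holds.

For each of the four values of $\xi$, $g$ is a step function of $U$ with one jump. The class is thus VC-subgraph, and its restrictions to $|\theta|\le R$ are uniformly manageable (van der Vaart and Wellner, 1996, Theorem 2.6.7) for the envelopes $I\{U\le R\}+R^2/2$. This gives (vi). Part (vii) holds because $a$ is Lipschitz on the unit circle, so that $\min(|s|,|t|)\,|a(s)-a(t)|\le C|s-t|$.

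On each circle centred at 0, the empirical criterion is an affine function of $a(\theta)$, which ranges over the $\ell_1$ unit sphere. Hence the criterion has an exact maximizer $\hat\theta$ on a coordinate axis, and $\hat\theta\to0$ by the Glivenko–Cantelli theorem. Define the estimator by rotating $\hat\theta$ through the angle $\hat Q_nY$. This changes the criterion by $O(1/n)$, so (i) and (ii) hold. Condition 1 is satisfied both in our form and in the printed one.

Under $P$, one of the two coordinates of the estimator vanishes with probability at least $1/2$. Under $\tilde P_n$, a coordinate vanishes only if $\hat\theta=0$. That forces $\min_iU_i^2/2\ge1/n$, an event whose probability tends to 0. Comparing the jumps of the marginal distribution functions at 0, we see that the distance in (2) has lower limit at least $1/4$.

For $d\ge2$, sufficient conditions for continuity are given by Cattaneo, Cox, Jansson and Nagasawa (2025), who assume in particular that $W$ has stationary increments. For $d=1$, no further assumption is needed.

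**PROPOSITION 1.** *If $d=1$ and the constant sequence $P_n\equiv P$ satisfies Conditions 1 and 2, then $T$ has no atoms.*

*Proof:* If $\lambda^3=k$ is a positive integer, then $f_{kn,\lambda t}=f_{n,t}$, so (v) gives

$$H(\lambda s,\lambda t)=\lambda H(s,t). \tag{3}$$

Taking ratios and using the continuity of $H$ (Lemma 2) extends (3) to all $\lambda>0$.

Suppose that $A=\{T=a\}$ has positive probability. For $h>0$, put

$$Y_\pm=Z(a\pm h)-Z(a),\qquad s_h=\|Y_+\|_2+\|Y_-\|_2,\qquad U_h=(Y_++Y_-)/s_h .$$

A normal variable $Y$ with any mean and with $\|Y\|_2=1$ satisfies $\Pr(|Y|\le\epsilon)\le C\epsilon$, for a universal $C$. Hence $E(|Y|I_A)\ge\kappa$ for some $\kappa>0$ depending only on $\Pr(A)$. Since $Y_\pm\le0$ on $A$, we get $E(U_hI_A)\le-\kappa$.

We obtain a contradiction by showing that $U_h\to0$ weakly in $L^2$ as $h\to0$. The $U_h$ are bounded in $L^2$ and lie in the closed span of $1$ and the $W(u)$, so it suffices to test them against a set spanning that space. Note that $EU_h=-Vh^2/s_h$.

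If $a\ne0$, then $s_h\ge|EY_+-EY_-|=2V|a|h$, so $EU_h\to0$. The variables $\zeta_b=\int_0^bW(u)\,du$ have the same closed span as the $W(u)$. By (3), the function $\phi(t)=E\{\zeta_bW(t)\}$ satisfies

$$\phi(\lambda a)=\lambda^2\int_0^{b/\lambda}H(a,v)\,dv,$$

so it is differentiable at $a$. Therefore $E(\zeta_bU_h)=\{\phi(a+h)+\phi(a-h)-2\phi(a)\}/s_h\to0$.

If $a=0$, then $s_h\ge\{hH(1,1)\}^{1/2}$, and again $EU_h\to0$. Fix $u$, and take $r=\max(1,|u|)$ and $F$ as in (vi). Then $|f_{n,t}f_{n,u}|\le L|f_{n,t}|+|f_{n,t}|FI\{F>L\}$. Part (vii) bounds the first term and makes the means negligible in (v). The Cauchy–Schwarz inequality then gives

$$|H(t,u)|\le LC_0|t|+\{\tau_r(L)H(t,t)\}^{1/2}.$$

Since $H(t,t)=O(|t|)$ and $L$ is arbitrary, $H(t,u)=o(|t|^{1/2})$ as $t\to0$. Thus $E\{W(u)U_h\}\to0$. ∎

## 4. APPLICATION TO CHERNOFF'S ESTIMATOR

Let $g(x,\theta)=I\{|x-\theta|\le\alpha\}$ for a fixed $\alpha>0$, let $\Theta=\mathbb R$, and let the estimator be any maximizer of the empirical criterion.

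**COROLLARY 1.** *Suppose that $P$ has a continuously differentiable density $p$, that $\sup_{|\theta-\theta_0|>\delta}Pg(\cdot,\theta)<Pg(\cdot,\theta_0)$ for each $\delta>0$, and that $V=p'(\theta_0-\alpha)-p'(\theta_0+\alpha)>0$. If, with probability 1, the distribution function of $\tilde P_n$ and its first two derivatives converge uniformly to those of $P$, then (2) holds.*

*Proof:* Let $\{P_n\}$ be any sequence converging in this way, with densities $p_n$; the constant sequence is one. Part (i) is trivial. Both $P_ng(\cdot,\theta)$ and, in probability, $\hat Q_ng(\cdot,\theta)$ converge uniformly to $Pg(\cdot,\theta)$, which gives (ii) and (iii). Part (iv) holds with $V_n(\theta)=p_n'(\theta-\alpha)-p_n'(\theta+\alpha)$.

Let $F_{R,n}$ be the indicator of the points within $R$ of $\theta_{0n}\pm\alpha$. Parts (vi) and (vii) hold because intervals form a VC class and the $p_n$ are locally uniformly bounded.

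Finally, $f_{n,t}$ is the difference of the indicators of two intervals of length $|t|n^{-1/3}$, with endpoints at $\theta_{0n}+\alpha$ and $\theta_{0n}-\alpha$. So (v) holds with

$$H(s,t)=\gamma\min(|s|,|t|)\,I\{st>0\},\qquad\gamma=p(\theta_0-\alpha)+p(\theta_0+\alpha).$$

If $\gamma$ were 0, both points would minimize $p$, and $V$ would be 0. Hence Condition 2 holds and Theorem 1 applies. ∎

Léger and MacGibbon also require $\theta_{0n}-\theta_0=o(n^{-1/3})$, which they obtain from symmetry. That requirement disappears when increments are taken from $\theta_{0n}$ instead of $\theta_0$. This agrees with the consistency of smoothed bootstraps in related problems (Kosorok, 2008; Sen, Banerjee and Woodroofe, 2010; Patra, Seijo and Sen, 2018). The corollary is asymptotic and says nothing about coverage in moderate samples.

## 5. CONCLUSION

Under Conditions 1 and 2, the limit law of a cube root estimator follows from the convergence of expected maxima, for a triangular array as easily as for a single distribution. The only tool from empirical process theory is the entropy bound, on which the longer proofs also rest. Uniform consistency of the bootstrap then follows for every scalar parameter. For a vector parameter, continuity of the limit distribution function must be checked separately.

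## APPENDIX

In this appendix, $\{P_n\}$ is a fixed sequence satisfying Conditions 1 and 2, and $n$ is large. The letter $C$ denotes constants which do not depend on $n$, $r$, $\delta$, $\eta$ or $L$. On $B_n=\{t:|t|\le\rho n^{1/3}\}$, define

$$W_n(t)=n^{2/3}(\hat Q_n-P_n)f_{n,t},\qquad m_n(t)=n^{2/3}P_nf_{n,t},\qquad Z_n=W_n+m_n .$$

Since $\theta_{0n}$ is an interior maximizer, Taylor's formula gives $m_n(t)=-t'V_n(\theta)t/2$ for some $\theta$ between $\theta_{0n}$ and $\theta_{0n}+tn^{-1/3}$. After decreasing $\rho$, there is therefore a $c>0$ such that

$$m_n(t)\le-2c|t|^2\ \text{ on }B_n,\qquad m_n(t)\to-\tfrac12t'Vt\ \text{ uniformly on bounded sets.} \tag{4}$$

We use symmetrization and Dudley's entropy bound in the following standard form (van der Vaart and Wellner, 1996, Lemmas 2.3.1 and 2.2.7 and Corollary 2.2.5). If a class $\mathcal F$ contains 0, has covering numbers $N(x)$ in $L^2(\hat Q_n)$, and $\sigma^2=\sup_{\mathcal F}\hat Q_nf^2$, then

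$$\Big\|\sup_{\mathcal F}n^{1/2}|(\hat Q_n-P_n)f|\Big\|_2\le C\,\Big\|\int_0^\sigma[\log\{1+N(x)\}]^{1/2}\,dx\Big\|_2 . \tag{5}$$

**LEMMA 1.** *Let $\omega_n(r,\delta)$ be the $L^2$ norm of $\sup\{|W_n(s)-W_n(t)|:|s|,|t|\le r,\ |s-t|\le\delta\}$. For $1\le r\le\rho n^{1/3}$:*

*(a) $\omega_n(r,\delta)\le C\sqrt r$ for every $\delta$;*

*(b) $\lim_{\delta\to0}\limsup_n\omega_n(r,\delta)=0$ for each fixed $r$;*

*(c) $E\sup_{t\in B_n,\,|t|>r}\{W_n(t)-c|t|^2\}^+\le C/r$.*

*Proof:* Apply (5) to $\mathcal F=\{f_{n,s}-f_{n,t}:|s|,|t|\le r,\ |s-t|\le\delta\}$, which has envelope $F=F_{rn^{-1/3},n}$. With $w^2=\hat Q_nF^2\ge\sigma^2$, the integrand is at most $\psi(x/w)$. Split the integral at $\eta w$, where $0<\eta\le1$. Since $n^{1/3}Ew^2\le C_0r$, we obtain

$$\omega_n(r,\delta)\le C\sqrt r\int_0^\eta\psi(x)\,dx+C\psi(\eta)\,(n^{1/3}E\sigma^2)^{1/2}. \tag{6}$$

Taking $\eta=1$ and using $\sigma\le w$ gives (a).

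The class $\{|f|:f\in\mathcal F\}$ has the same envelope and no larger covering numbers. The same argument thus gives $n^{2/3}E\sup_{\mathcal F}\big|(\hat Q_n-P_n)|f|\big|\le C\sqrt r$. Because $f^2\le L|f|+F^2I\{F>L\}$, this and (vii) yield

$$n^{1/3}E\sigma^2\le L\,(C_0\delta+C\sqrt r\,n^{-1/3})+n^{1/3}P_nF^2I\{F>L\}.$$

Insert this in (6), and let $n\to\infty$, $\delta\to0$, $L\to\infty$ and $\eta\to0$, in that order. This proves (b).

On the shell $2^jr<|t|\le2^{j+1}r$, we have $\{W_n(t)-c|t|^2\}^+\le W_n(t)^2/(c4^jr^2)$. By (a) and $W_n(0)=0$, the expected supremum over the part of this shell in $B_n$ is at most $C2^{-j}/r$. Summing over $j\ge0$ gives (c). ∎

**LEMMA 2.** *The kernel $H$ is continuous, and the finite-dimensional laws of $W_n$ converge to those of a continuous centred Gaussian process $W$ with covariance $H$. Almost surely, $Z(t)=W(t)-t'Vt/2$ tends to $-\infty$ as $|t|\to\infty$ and has a unique maximizer $T$.*

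*Proof:* The finite-dimensional convergence is the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27) for the summands $n^{-1/3}f_{n,t}(X_i)$. The covariances converge by (v), and the Lindeberg condition $n^{1/3}P_nF^2I\{F>\epsilon n^{1/3}\}\to0$ follows from (vi).

By Fatou's lemma, the bounds of Lemma 1 hold for $W$ on finite sets, and hence on countable sets. By (b), $W$ is continuous in $L^2$, and its restriction to rational points is almost surely uniformly continuous on bounded sets. So $H$ is continuous and $W$ has a continuous version. By (a), $H(t,t)\le C(1+|t|)$. By (c) and (4), $\sup_t\{Z(t)+c|t|^2\}<\infty$ almost surely. Thus $Z$ tends to $-\infty$ and attains its maximum.

Fix $s\ne0$ and put $\phi(t)=H(s,t)/H(s,s)$, so that $\phi(t)=O(|t|^{1/2})$ at infinity. The process $Z^\circ=Z-W(s)\phi$ is independent of $W(s)$. The finite convex function $y\mapsto\sup(Z^\circ+y\phi)$ has at most countably many corners, so it is almost surely differentiable at $y=W(s)$. Each maximizer $t$ of $Z$ gives it a supporting line of slope $\phi(t)$ at that point. Hence $H(s,\cdot)$ is constant on the set of maximizers.

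Almost surely this holds for all rational $s$, and then for all $s$ by continuity. Two maximizers $t$ and $u$ thus satisfy $H(t,t)=H(t,u)=H(u,u)$, and Condition 2 gives $t=u$. ∎

For a continuous function $\varphi:\mathbb R^d\to[0,1]$, put

$$M_n(\varphi)=E\sup_{B_n}(Z_n+\varphi),\qquad M(\varphi)=E\sup_{\mathbb R^d}(Z+\varphi).$$

**LEMMA 3.** $M_n(\varphi)\to M(\varphi)<\infty$.

*Proof:* For a finite set $S$, Lemma 2, (4) and the boundedness of second moments give

$$E\max_S(Z_n+\varphi)\to E\max_S(Z+\varphi).$$

Letting $S$ increase to a dense set shows that $\liminf M_n(\varphi)\ge M(\varphi)$.

Conversely, take $r\ge\max(1,c^{-1/2})$, and let $S$ be a finite $\delta$-net of the ball $|t|\le r$ which contains 0. On that ball, the supremum of $Z_n+\varphi$ is nonnegative. Outside it, $Z_n(t)+\varphi(t)\le W_n(t)-c|t|^2$ by (4). Hence Lemma 1(c) gives

$$M_n(\varphi)\le E\max_S(Z_n+\varphi)+\omega_n(r,\delta)+b_n(\delta)+C/r,$$

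where $b_n$ is the modulus of continuity of $m_n+\varphi$ on the ball. The right side is bounded in $n$, so $M(\varphi)<\infty$. Let $n\to\infty$, then $\delta\to0$, then $r\to\infty$. By Lemma 1(b) and (4), $\limsup M_n(\varphi)\le M(\varphi)$. ∎

**THEOREM 2.** *If $\{P_n\}$ satisfies Conditions 1 and 2, then $T_n=n^{1/3}\{\theta_n(\hat Q_n)-\theta_{0n}\}$ converges in distribution to $T$.*

*Proof:* Let $\varphi:\mathbb R^d\to[0,1]$ be continuous and let $0<\epsilon\le1$. By (i)–(iii), with probability tending to 1, $T_n\in B_n$ and $Z_n(T_n)\ge\sup_{B_n}Z_n-\epsilon^2$. On this event,

$$\epsilon\,\varphi(T_n)\le\sup_{B_n}(Z_n+\epsilon\varphi)-\sup_{B_n}Z_n+\epsilon^2 .$$

Off the event, the right side is still nonnegative and the left side is at most $\epsilon$. Taking expectations and using Lemma 3,

$$\limsup_nE\varphi(T_n)\le\frac{M(\epsilon\varphi)-M(0)}{\epsilon}+\epsilon\le E\max_{N_\epsilon}\varphi+\epsilon,$$

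where $N_\epsilon=\{t:Z(t)\ge\sup Z-\epsilon\}$. The second inequality holds because $Z+\epsilon\varphi<\sup Z$ outside $N_\epsilon$.

By Lemma 2, the sets $N_\epsilon$ are compact and decrease to $\{T\}$ as $\epsilon\downarrow0$. Bounded convergence gives $\limsup E\varphi(T_n)\le E\varphi(T)$. The same inequality for $1-\varphi$ shows that $E\varphi(T_n)\to E\varphi(T)$. ∎

*Proof of Theorem 1.* Apply Theorem 2 to $P_n\equiv P$ and to almost every realization of $\{\tilde P_n\}$. Both sequences of distribution functions converge weakly to $K_\infty$. If $K_\infty$ is continuous, both converge uniformly by Pólya's theorem (van der Vaart, 1998, Lemma 2.11), and (2) follows. For $d=1$, continuity is Proposition 1. ∎
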